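# Pulsing the Push: Width Variation and the Speed of Flat Optima Recovery in Pull-Push Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Pull-Push Force (DPPF) holds the workers of local SGD at distance $\lambda/\alpha$ from their average in order to find flat minima. We ask how much can be gained by scheduling this width, and show that the answer is governed by $U$, the total upward variation of its square.

We first consider two workers with a small learning rate $\eta$ and a fixed communication period. They start on a compact nondegenerate manifold of minimizers, and their bounded gradient noise excites at least three flat directions. On every such landscape, a schedule with pull strength bounded below, width at most $\eta^{1/4}$ and $U=o(1/\log(1/\eta))$ needs $\Omega(\eta^{-2})$ steps to move the average a fixed distance. This is the time scale of plain SGD, and the bound covers all monotone schedules. Omitting the push once every $\Theta(1/\eta)$ rounds breaks the barrier. Under an anti-concentration condition on the noise, the average then follows an explicit flow, which descends a Hessian sharpness measure when the noise is isotropic. Where the flow is nonzero, moving a small fixed distance takes $\Theta(\eta^{-3/2})$ steps, which is optimal at this width.

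We then construct a high-dimensional valley on which we bound the sharpness reduction for any number of workers, any width, and any synchronization rule that respects isometries and relabeling. Pulsed DPPF asymptotically attains the constant in this bound.

## 1 Introduction

Let $M$ workers with IID data minimize

$$f(x)=\mathbb E[F(x;\omega)],\qquad x\in\mathbb R^n. \tag{1}$$

Each worker runs SGD with learning rate $\eta$, and they communicate every $\tau$ steps. In DPPF (Dimlioglu and Choromanska, 2025), communication combines a pull of strength $\alpha$ toward the average with a push of length $\lambda$ away from it. Its authors identify $\lambda/\alpha$ as the resulting *valley width*, give a PAC-Bayes bound that improves with this width, and compare fixed, increasing and decreasing schedules for $\lambda$. Their analysis leaves open how quickly the push moves the model to a flatter minimizer, and whether another schedule would be faster.

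We study both questions in the small learning rate regime. Our contributions are as follows.

- **A lower bound for all schedules.** For two workers at small width, on any nondegenerate manifold of minimizers with three noisy flat directions, we bound the displacement of the average by a noise term plus $U\log(1/\eta)$ (Theorem 1). The schedule may be adaptive, provided the pull strength stays bounded below.
- **A schedule of optimal speed.** With anti-concentrated noise, a square wave of height $r$ drives the average of two workers along an explicit flow on the time scale $1/(\eta r^2)$ (Theorem 2). For $\sqrt\eta\ll r\le\eta^{1/4}$, no schedule covered by Theorem 1 is faster by more than a constant factor, and monotone ones are slower by a factor $\Omega(r^2/\eta)$ (Corollary 1).
- **A sharp constant for symmetric rules.** On an explicit valley we remove the restrictions on width and number of workers, allow any symmetric synchronization rule, and determine how much variation a given reduction in sharpness costs (Theorem 3).

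**Motivating Comparison.** In the setting of Corollary 1, with width at most $\eta^{1/4}$, the cost of moving a small fixed distance is as follows.

| Schedule | Variation $U$ | Steps |
|---|---|---|
| Fixed, increasing or decreasing | $\le\eta^{1/2}$ | $\Omega(\eta^{-2})$ |
| Any, with small variation | $o(1/\log(1/\eta))$ | $\Omega(\eta^{-2})$ |
| Any | unrestricted | $\Omega(\eta^{-3/2})$ |
| **Pulsed** | $O(1)$ | $O(\eta^{-3/2})$ |

## 2 Related Work

**Drift of Local Gradient Methods.** Gradient noise moves SGD along a manifold of minimizers on the time scale $\eta^{-2}$ (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Local SGD strengthens this drift (Gu et al., 2023), and the quadratic synchronization rule (QSR) multiplies it by $M$ (Gu et al., 2024). For fixed $M$, the time scale remains $\eta^{-2}$. Pulsed DPPF shortens it polynomially with two workers. This comparison counts local steps, since QSR communicates less often. We borrow from these works the device of following the limit point of gradient flow.

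**Worker Disagreement.** Zhu et al. (2023) interpret disagreement as an average-direction version of Sharpness-Aware Minimization (SAM). The closest work to our lower bound is that of Wang and Johansson (2026). They measure the *curvature exposure* of the disagreement and show, in a linearized model with a frozen Hessian, that sustained disagreement is filtered toward flat directions. Dimlioglu et al. (2026) show that freshly generated disagreement reveals sharp directions. Lemma 3 below bounds the accumulated exposure in the nonlinear dynamics, uniformly over adaptive schedules. Replica methods also schedule their coupling, but they tighten it monotonically (Chaudhari et al., 2017; Pittorino et al., 2021).

**Flatness-Aware Optimizers.** Faster drift is known for methods that change the local optimizer. Examples are SAM (Foret et al., 2021), whose time scale at radius $r$ is also $1/(\eta r^2)$ (Wen et al., 2023), injected perturbations (Orvieto et al., 2022; Ahn et al., 2024), and scaled momentum (Cowsik et al., 2022). We do not claim to outperform these methods. Our question is what synchronization can achieve when the workers run plain SGD.

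## 3 Preliminary

Round $k=1,2,\dots$ consists of $\tau$ local SGD steps followed by the combined DPPF update

$$x_m\leftarrow x_m+(x_A-x_m)\Big(\alpha_k-\frac{\lambda_k}{\|x_m-x_A\|}\Big),\qquad x_A=\frac1M\sum_m x_m. \tag{2}$$

If two workers coincide, they are pushed in opposite directions along a fixed unit vector. When $M=2$, we write $x_k$ for the average after round $k$. Let $H=\nabla^2f$. The first two theorems use the following assumptions.

- **(A1)** The loss $f\ge0$ is smooth, and $\Gamma=\{f=0\}$ is a compact submanifold on which $H$ has rank $n-\dim\Gamma$. The workers start at $x_0\in\Gamma$.
- **(A2)** Stochastic gradients have the form $\nabla f(x)+\xi(x,\omega)$, where the samples $\omega$ are IID across workers and steps and $\mathbb E\,\xi(x,\omega)=0$. Near $\Gamma$, $\xi$ is bounded and Lipschitz in $x$, uniformly in $\omega$.

Let $\Sigma(x)$ be the covariance of $\xi(x,\omega)$, and let $P(x)$ be the orthogonal projector onto the tangent space of $\Gamma$. The lower bound also needs (A3), and the upper bound needs (A4).

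- **(A3)** The matrix $P\Sigma P$ has rank at least $3$ at $x_0$.
- **(A4)** For $\zeta(x)=\frac12\sum_{t=1}^\tau\big(\xi(x,\omega_t)-\xi(x,\omega_t')\big)$ with independent samples, $\sup_{x\in\Gamma}\mathbb E\|\zeta(x)\|^{-1}<\infty$.

For example, noise that is uniform on a ball satisfies (A2)–(A4) whenever $\dim\Gamma\ge3$.

## 4 Width Variation

Let $r_k=\lambda_k/\alpha_k$ be the target width, with $r_0=0$. The *width variation* over $K$ rounds is

$$U=\sum_{k=1}^K\big(r_k^2-r_{k-1}^2\big)_+. \tag{3}$$

If $r_1,\dots,r_K$ is monotone, then $U=\max_k r_k^2$, however long training lasts.

The reason for this definition is geometric. Local steps multiply the gap between two workers by approximately $I-\eta H$, and (2) only rescales the gap. At constant width, DPPF therefore runs a power iteration that turns the gap toward the flat directions. Once the gap lies there, the workers no longer sense the curvature. Collapsing the workers erases this alignment, because noise then creates a new gap with a sharp component. Expanding the new gap to width $r$ adds $r^2$ to $U$.

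## 5 Pulsed Pull-Push Force

This suggests a schedule that needs no extra gradients, memory or communication per round.

> **Pulsed DPPF** (width $r$, period $L\ge2$). In round $k$, take $\tau$ local steps and apply (2) with $\alpha_k=1$. Use $\lambda_k=0$ if $L$ divides $k$, and $\lambda_k=r$ otherwise.

We take $L=\lceil h/(\eta\tau)\rceil$ for a constant $h>0$. The resulting drift on $\Gamma$ will be

$$b(x)=-\frac1{2h}\,\mathbb E\int_0^hP(x)\,\nabla^3f(x)[v_t,v_t]\,dt,\qquad v_t=\frac{e^{-tH(x)}\zeta(x)}{\|e^{-tH(x)}\zeta(x)\|}. \tag{4}$$

## 6 Theoretical Analysis

In Theorems 1 and 2, $\eta$ and $r$ are smaller than a sufficiently small constant. Constants may depend on $f,\xi,x_0,\tau$ and on the fixed parameters $\alpha_0,h,t_*$ below. They do not depend on $\eta,r,K,\varepsilon$ or the schedule.

**Theorem 1 (Variation Limits the Displacement).** *Assume (A1)–(A3), let $M=2$, and fix $\alpha_0>0$. Consider any schedule with $\alpha_k\in[\alpha_0,1]$ and $0\le r_k\le r$, which may depend on all samples drawn so far. There are $C,\varepsilon_0>0$ such that, for all $K$ and $0<\varepsilon\le\varepsilon_0$,*

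$$\mathbb P\Big(\max_{k\le K}\|x_k-x_0\|\ge\varepsilon\Big)\le\frac C{\varepsilon^2}\Big[K(\eta+r^4)^2+\min\big\{\log(1/\eta)\,\mathbb EU,\ K\eta r^2\big\}\Big].$$

For $r\le\eta^{1/4}$, the first term is $O(K\eta^2)$, which is the order that SGD obtains from noise alone. Any faster motion requires variation of the width.

**Theorem 2 (Pulsed DPPF Follows a Deterministic Flow).** *Assume (A1), (A2) and (A4), let $M=2$, and fix $h,t_*>0$. Let $X$ solve $\dot X=b(X)$ with $X(0)=x_0$. Run pulsed DPPF for $K=\lfloor t_*/(\eta\tau r^2)\rfloor$ rounds. Then $U\le t_*/h+r^2$, and there are $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$\mathbb P\Big(\max_{k\le K}\|x_k-X(\eta\tau r^2k)\|\ge\varepsilon\Big)\le\frac C{\varepsilon^2}\Big(r+\frac{\sqrt\eta}r\Big).$$

*If the law of $\xi$ is rotation invariant, then $b=-\frac12P\nabla R_h$, where*

$$R_h(x)=-\frac1{2h}\int_0^h\frac1t\,\mathbb E\log\big(g^\top e^{-2tH(x)}g\big)\,dt$$

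*and $g$ is uniform on the unit sphere. The measure $R_h$ is strictly increasing in each Hessian eigenvalue, and $R_h\to\operatorname{tr}H/n$ in $C^1(\Gamma)$ as $h\to0$.*

**Corollary 1 (Optimal Speed).** *Assume (A1)–(A4), $M=2$, and $b(x_0)\ne0$ for some $h$. Let $\eta\to0$ with $\sqrt\eta\ll r\le\eta^{1/4}$, and fix a sufficiently small $\varepsilon>0$. Among the schedules of Theorem 1, the number of rounds needed to move the average by $\varepsilon$ with probability at least $1/2$ is:*

1. *$\Theta(1/(\eta r^2))$ for the best schedule, an order attained by pulsed DPPF with $U=O(1)$;*
2. *$\Omega(\eta^{-2})$ for every schedule with $\mathbb EU=o(1/\log(1/\eta))$, and in particular for every monotone schedule.*

Lowering a continuous sharpness measure by a fixed amount requires moving a fixed distance. For isotropic noise, the same orders therefore hold for lowering $R_h$ by a small fixed amount, and $b(x_0)\neq0$ holds for small $h$ whenever $x_0$ is not a critical point of $\operatorname{tr}H$ on $\Gamma$. A concrete instance is $f(x)=(1+\langle x,e_1\rangle^2)(\|x\|^2-1)^2$ on $\mathbb R^4$, with noise uniform on a ball and $0<|\langle x_0,e_1\rangle|<1$.

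We next ask whether more workers, a larger width or a different repulsive force could avoid the dependence on $U$. Call a synchronization map $(\mathbb R^n)^M\to(\mathbb R^n)^M$ *symmetric* if it commutes with permutations of the workers and with Euclidean isometries. We require this only on configurations of affinely independent workers. Examples include DPPF, hard and soft averaging, and all pairwise forces that act along the connecting line with a strength depending on distance.

Consider parameters $(p,y,z)\in\mathbb R\times\mathbb R^J\times\mathbb R^J$, initialized at the origin, with

$$f(p,y,z)=\tfrac12e^{-p}\|y\|^2,\qquad \xi=\sigma\big(0,\sqrt{1-\theta}\,\mathbf e,\sqrt\theta\,\mathbf e\big). \tag{5}$$

Here $\mathbf e$ is a uniformly random signed coordinate vector, $\sigma>0$, and $\theta\in(0,1)$ is the fraction of the noise that lies in flat directions. At the minimizer $(p,0,z)$, every nonzero Hessian eigenvalue equals $e^{-p}$. Thus $e^p$ is the factor by which sharpness has been reduced.

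We allow arbitrary positive round lengths and learning rates $\eta_t\in(0,\eta]$ with $\eta\le1/2$. Number the rounds from $0$, and let $w_k$ be the realized distance from a worker to the average at the start of round $k$, so that $w_0=0$. In the next theorem, $U$ is computed from these realized widths, which equal $\lambda_k$ for DPPF with $\alpha_k=1$. Define

$$h_k=-2\sum_{t\in\text{round }k}\log(1-\eta_t),\qquad B=\sum_kw_k^2h_k,\qquad G(t)=-\log\big(\theta+(1-\theta)e^{-t}\big).$$

**Theorem 3 (A Sharp Bound for Symmetric Rules).** *Run $M\ge2$ workers on (5) for at most $T$ local steps. Use any symmetric map in each round, possibly chosen adaptively. With probability at least $1-(MT)^2/(2J)$, the workers always share the same $p$ and are equidistant from their average, and the final value of $p$ satisfies the following.*

*(a) With the last term read as $0$ when $U=0$,*

$$(4-2\eta)\,p\le(1-\theta)\sigma^2\sum_t\eta_t^2+U\,G(B/U).$$

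*The last term is at most $U\log(1/\theta)$.*

*(b) For pulsed DPPF with constant $\eta$ and $\tau$, a whole number of periods, and $\bar h:=-2\tau\log(1-\eta)\le2$,*

$$4p\ge U\,(1-\bar h/2)\,\big[G(2\eta\tau Le^{-p})-\bar h\big].$$

To compare the two parts, fix $r$ and the number of periods, and let $\eta\to0$ with $\eta\tau L\to h$. Pulsed DPPF then satisfies

$$U\,G(2he^{-p})-o(1)\le4p\le U\,G(2h)+o(1).$$

As $h\to\infty$, both sides tend to $U\log(1/\theta)$. So when the noise term vanishes, the asymptotically optimal variation for dividing the sharpness by $e^p$ is exactly

$$U=\frac{4p}{\log(1/\theta)},$$

for every number of workers. A monotone schedule needs a squared width this large. Pulsed DPPF can accumulate the same variation at an arbitrarily small width.

## 7 Final Remarks

**Limitations.** Theorems 1 and 2 concern two workers that start on the manifold, with small $\eta$ and $r$. For $M\ge3$, update (2) can move the average, and our result for that case is the specific high-dimensional instance of Theorem 3. That theorem does not cover rules with vector memory, such as outer momentum. In Corollary 1, a logarithmic factor separates the necessary and sufficient amounts of variation. Our bounds allow a monotone push to improve the noise-driven drift by a constant factor, and to give a one-time gain that can be substantial at large widths. They are therefore consistent with the reported DPPF experiments. We prove no test error bounds and report no experiments.

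**Conclusion.** In the regimes studied here, holding the workers apart cannot sustain flattening beyond the order that gradient noise provides. Further progress is limited by the variation of the width, and periodically omitting the push achieves the optimal speed.

## Appendix A: Full Proofs

### A.1 Dynamics of One Round

Let $\Phi(x)$ be the limit of gradient flow from $x$. We use the following standard facts under (A1) (Falconer, 1983; Li et al., 2022; Gu et al., 2023). The map $\Phi$ is smooth in a neighborhood of $\Gamma$, takes values in $\Gamma$, and satisfies $\partial\Phi\,\nabla f=0$ there. On $\Gamma$, it is the identity and $\partial\Phi=P$.

Differentiating $\partial\Phi\,\nabla f=0$ once and twice in a direction $d$ gives

$$\partial^2\Phi[\nabla f,d]+\partial\Phi\,Hd=0, \tag{6}$$

$$\partial^3\Phi[\nabla f,d,d]+2\,\partial^2\Phi[Hd,d]+\partial\Phi\,\nabla^3f[d,d]=0. \tag{7}$$

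In a small tube around $\Gamma$, (A1) gives $f\asymp\operatorname{dist}(\cdot,\Gamma)^2$ and

$$\|\nabla f\|^2\ge cf,\qquad\|x-\Phi(x)\|\le C\sqrt f,\qquad H\succeq-C\sqrt f\,I. \tag{8}$$

Choose $\varepsilon_0$ so that these facts and (A2) hold within distance $3\varepsilon_0$ of $\Gamma$. Let $\kappa$ be a stopping time no later than the first $k$ with $\operatorname{dist}(x_k,\Gamma)\ge\varepsilon_0$. All one-round estimates below are for $k<\kappa$. Write $\mathbb E_k$ for expectation given the first $k$ rounds, and put $\gamma=\eta+r^4$.

After round $k$, the workers are at $x_k\pm\Delta_k$. Let $u_k$ be the direction of their half-gap just before that synchronization, with $u_0$ arbitrary, so that $\Delta_k=\|\Delta_k\|u_k$. In Sections A.1–A.3, $w_k$ denotes the *nominal* width:

$$w_0=0,\qquad w_k=(1-\alpha_k)w_{k-1}+\lambda_k\le r,\qquad d_k=w_ku_k.$$

We drop the index $k$ and use a prime for $k+1$. Derivatives without an argument are evaluated at $x$. Set $\Pi=I-uu^\top$ and $d^\circ=wu'$, the new direction at the old width.

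**Lemma 1.** *Under (A1) and (A2), there are bounded vectors $\chi,\zeta$ with $\mathbb E_k\chi=\mathbb E_k\zeta=0$ and $\mathbb E_k\zeta\zeta^\top=\frac\tau2\Sigma(x)+O(w+\eta)$, and a constant $C_1\ge1$, such that*

$$x'-x=-\eta\tau\big(\nabla f+\tfrac12\nabla^3f[d,d]\big)-\eta\chi+O(\eta w^4+\eta^2), \tag{9}$$

$$d^\circ-d=-\eta\tau\,\Pi Hd-\eta\,\Pi\zeta+O(\eta w^3+\eta^2/w)\quad\text{if }w\ge C_1\eta, \tag{10}$$

$$\Phi(x')-\Phi(x)=-\tfrac12\eta\tau\,\partial\Phi\,\nabla^3f[d,d]-\eta\,\partial\Phi\,\chi+O(\eta\gamma). \tag{11}$$

*Moreover, for every $\varepsilon>0$,*

$$\mathbb E\big[f(x_k)\mathbf 1_{k<\kappa}\big]\le C\gamma,\qquad\mathbb P\Big(\max_{k\le K\wedge\kappa}\|x_k-\Phi(x_k)\|\ge\varepsilon\Big)\le\frac{CK\eta\gamma}{\varepsilon^2}. \tag{12}$$

*Proof.* Each worker moves by $O(\eta)$ during the local steps. Update (2) preserves the average and maps a half-gap of length $l$ to one of length $(1-\alpha_k)l+\lambda_k$. Since $\alpha_k\ge\alpha_0$, induction gives $\|\Delta_k-d_k\|\le C\eta$.

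Evaluating all gradients of the round at the starting points $x\pm\Delta$ introduces an error $O(\eta^2)$. Put

$$\chi=\tfrac12\sum_{t=1}^\tau\big(\xi(x+\Delta,\omega_t)+\xi(x-\Delta,\omega_t')\big),\qquad\zeta=\tfrac12\sum_{t=1}^\tau\big(\xi(x+\Delta,\omega_t)-\xi(x-\Delta,\omega_t')\big).$$

These have the stated moments. Taylor expansion of $\nabla f(x\pm\Delta)$ gives (9), and shows that the local steps change the half-gap by

$$e=-\eta\tau Hd-\eta\zeta+O(\eta w^3+\eta^2).$$

If $w\ge C_1\eta$ with $C_1$ large, then $w/\|\Delta\|=1+O(\eta/w)$ and $u'=u+\Pi e/\|\Delta\|+O(\eta^2/w^2)$. This proves (10). Equation (11) follows from (9) and $\partial\Phi\,\nabla f=0$.

By (9), Young's inequality and (8),

$$\mathbb E_kf(x')\le f-\eta\tau\|\nabla f\|^2+C\eta r^2\|\nabla f\|+C\eta\gamma\le(1-c\eta)f+C\eta\gamma.$$

Since $f(x_0)=0$, iterating gives the first bound in (12). Also, $f(x_{k\wedge\kappa})+C(K-k)\eta\gamma$ is a nonnegative supermartingale for $k\le K$. Its maximal inequality and (8) give the second bound. ∎

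**Lemma 2.** *We have $\max_{k\le K}w_k^2\le U$ and $\sum_{k<K}|w_{k+1}^2-w_k^2|\le2U$.*

*Proof.* The number $w_{k+1}$ lies between $w_k$ and $r_{k+1}$. Hence $w_k^2\le\max_jr_j^2\le U$, and

$$|w_{k+1}^2-w_k^2|+|w_{k+1}^2-r_{k+1}^2|=|w_k^2-r_{k+1}^2|\le|w_k^2-r_k^2|+|r_{k+1}^2-r_k^2|.$$

Sum over $k$ and use $\sum_k|r_{k+1}^2-r_k^2|\le2U$. ∎

### A.2 Proof of Theorem 1

Let $\kappa$ be the first $k$ with $\|x_k-x_0\|\ge\varepsilon$. We first bound the total curvature that the gap can sense. The potential is built from the logarithm of the flat component of the gap, and we use the classical fact that $\log\|s\|$ is strictly subharmonic in three dimensions.

**Lemma 3 (Accumulated Curvature Exposure).** *Under the assumptions of Theorem 1,*

$$\mathbb E\sum_{k<K\wedge\kappa}\eta\,\big|d_k^\top H(x_k)d_k\big|\le C\big(K\gamma^2+\log(1/\eta)\,\mathbb EU\big).$$

*Proof.* By (A3), there is a $3\times n$ matrix $Q$ with $\frac\tau2QP\Sigma PQ^\top=I_3$ at $x_0$. Put

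$$A(x)=Q\,\partial\Phi(x),\qquad s=A(x)d,\qquad s^\circ=A(x')d^\circ.$$

*Step 1: the flat component.* Suppose $w\ge C_1\eta$. Both $x'-x$ and $d^\circ-d$ are $O(\eta)$, so

$$s^\circ-s=A(d^\circ-d)+Q\,\partial^2\Phi[x'-x,d]+O(\eta^2).$$

Substitute (9) and (10), using $\Pi Hd=Hd-(u^\top Hu)d$. The terms containing $Hd$ and $\nabla f$ cancel by (6), which leaves

$$s^\circ-s=\eta\tau(u^\top Hu)\,s-\eta\nu+O(\eta w^3+\eta^2/w), \tag{13}$$

where

$$\nu=A\zeta-(u^\top\zeta)\,s/w+Q\,\partial^2\Phi[\chi,d],\qquad\mathbb E_k\nu=0.$$

For a constant $a\ge1$ to be chosen, set $\varrho^2=\|s\|^2+a\eta^2$. Since $\|s\|\le Cw$, equation (13) gives $\|s^\circ-s\|\le C\eta$ and $s^\circ-s=-\eta A\zeta+\eta\,O(w+\varrho/w)$. Consequently,

$$\mathbb E_k(s^\circ-s)(s^\circ-s)^\top=\eta^2\big(I_3+O(\varepsilon+w+\varrho/w)\big). \tag{14}$$

The constants here do not depend on $a$.

*Step 2: its logarithm.* The function $\psi(s)=\log(\|s\|^2+a\eta^2)$ satisfies

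$$\nabla\psi=\frac{2s}{\varrho^2},\qquad\tfrac12\operatorname{tr}\nabla^2\psi=\frac3{\varrho^2}-\frac{2\|s\|^2}{\varrho^4}\ge\frac1{\varrho^2},\qquad\|\nabla^j\psi\|\le\frac C{\varrho^j}\quad(j=2,3).$$

For large $a$ we have $\|s^\circ-s\|\le\varrho/2$. The third-order Taylor remainder is then at most $C\eta^3/\varrho^3\le Ca^{-1/2}\eta^2/\varrho^2$. Using (13), (14) and $\|s\|^2/\varrho^2=1-a\eta^2/\varrho^2$, we obtain

$$\mathbb E_k\psi(s^\circ)-\psi(s)\ge2\eta\tau\,u^\top Hu+\frac{\eta^2}{\varrho^2}\Big(1-C\big(\varepsilon+w+a^{-1/2}+a\eta\big)\Big)-\frac{C\eta}\varrho\Big(w^3+\frac\eta w\Big).$$

Choose $a$ large, and then $\varepsilon_0,r,\eta$ small, so that the middle term is at least $\eta^2/(2\varrho^2)$. By Young's inequality, the last term has absolute value at most $\eta^2/(2\varrho^2)+C(w^6+\eta^2/w^2)$. Multiplying by $w^2$ gives

$$w^2\big(\mathbb E_k\psi(s^\circ)-\psi(s)\big)\ge2\eta\tau\,d^\top Hd-C\gamma^2. \tag{15}$$

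*Step 3: changes of width.* For $0\le V\le1$, define

$$W(x,u,V)=V\log\frac{V+a\eta^2}{V\|A(x)u\|^2+a\eta^2}.$$

Inequality (15) says that

$$\mathbb E_kW(x',u',w^2)-W(x,u,w^2)\le-2\eta\tau\,d^\top Hd+C\gamma^2. \tag{16}$$

This also holds when $w<C_1\eta$, because both values of $W$ and the term $\eta\,d^\top Hd$ are then $O(\eta^2)$.

The fraction in $W$ lies between a positive constant and $1+\eta^{-2}$. Hence $|\partial_VW|\le C\log(1/\eta)$, and $W=0$ at $V=0$. By Lemma 2, the total cost of replacing $w_k^2$ by $w_{k+1}^2$ is at most $CU\log(1/\eta)$. The final value of $|W|$ obeys the same bound. Summing (16) over $k<K\wedge\kappa$ therefore proves the lemma without the absolute values.

Finally, (8) gives $|d^\top Hd|\le d^\top Hd+Cr^2\sqrt f$. By (12), the additional term contributes at most $CK\eta r^2\sqrt\gamma\le CK\gamma^2$. ∎

We now convert exposure into displacement. Define

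$$Z_k=\Phi(x_k)+\tfrac12\partial^2\Phi(x_k)[d_k,d_k].$$

First consider a round with the width frozen at $w\ge C_1\eta$. The second term of $Z$ changes by

$$\partial^2\Phi[d^\circ-d,d]+\tfrac12\partial^3\Phi[x'-x,d,d]+O(\eta^2).$$

Substitute (9) and (10), and add (11). Apart from a martingale difference of size $O(\eta)$ and an error $O(\eta\gamma)$, the change in $Z$ is

$$-\frac{\eta\tau}2\Big(\partial\Phi\,\nabla^3f[d,d]+2\,\partial^2\Phi[Hd,d]+\partial^3\Phi[\nabla f,d,d]\Big)+\eta\tau\,(d^\top Hd)\,\partial^2\Phi[u,u].$$

The bracket vanishes by (7). If $w<C_1\eta$, the quadratic terms are $O(\eta^2)$ and (11) applies directly. In either case, after also changing the width,

$$Z_{k+1}-Z_k=m_{k+1}+O\big(\eta|d_k^\top H(x_k)d_k|+\eta\gamma+|w_{k+1}^2-w_k^2|\big),$$

where $\mathbb E_km_{k+1}=0$ and $\|m_{k+1}\|\le C\eta$. We also have $Z_0=x_0$ and $\|Z_k-\Phi(x_k)\|\le CU$.

Lemmas 2 and 3 now give a decomposition $\Phi(x_{K\wedge\kappa})-x_0=\mathcal M+\mathcal R$, where $\mathcal M$ is the stopped sum of the $m_k$, with

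$$\mathbb E\|\mathcal M\|^2\le CK\eta^2,\qquad\mathbb E\|\mathcal R\|\le C\big(K\gamma^2+\log(1/\eta)\,\mathbb EU\big).$$

Summing (11) directly gives a second such decomposition, with $\|\mathcal R\|\le CK(\gamma^2+\eta r^2)$. Use whichever has the smaller bound.

If $\kappa\le K$, then one of $\|\mathcal M\|$, $\|\mathcal R\|$ and $\|x_\kappa-\Phi(x_\kappa)\|$ is at least $\varepsilon/3$. Markov's inequality and (12) complete the proof. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Each period adds $r^2$ to $U$, so $U\le r^2(K/L+1)\le t_*/h+r^2$.

Put $\delta=r+\sqrt\eta/r$. We may assume that $\delta$ is small, since otherwise the probability bound is trivial. Then $r\ge C_1\eta$ and $\gamma\le r^2\delta^2$. Let $\kappa$ be the first $k$ with $\operatorname{dist}(x_k,\Gamma)\ge\varepsilon_0$, and put $y_k=\Phi(x_k)$.

We use the elementary inequality

$$\Big\|\frac v{\|v\|}-\frac{\tilde v}{\|\tilde v\|}\Big\|\le\frac{2\|v-\tilde v\|}{\|v\|}. \tag{17}$$

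By (A2), (A4) and (17), the direction of $\zeta(x)$ is a Lipschitz function from $\Gamma$ into $L^1$. The vector $v_t$ is Lipschitz in $H$ and $v_0$, uniformly for $t\le h$. Thus $b$ is a Lipschitz tangent field, and $X$ exists for all time.

*Step 1: the direction during a pulse.* Fix a multiple $j$ of $L$, so that $\Delta_j=0$. Since $L=O(1/\eta)$, equations (8), (11) and (12) give

$$\mathbb E\big[\|x_k-y_j\|\mathbf 1_{k<\kappa}\big]\le C(\sqrt\gamma+\sqrt\eta+r^2)\le C\delta,\qquad j\le k\le j+L. \tag{18}$$

The local steps of round $j+1$ produce the half-gap

$$-\eta\zeta(y_j)+O\big(\eta^2+\eta\|x_j-y_j\|\big),$$

where $\zeta(y_j)$ uses the samples of that round. Define $v_t$ by (4) at $y_j$, with $-\zeta(y_j)$ in place of $\zeta(y_j)$. The sign does not affect $b$. By (17), (A4) and (18),

$$\mathbb E\big[\|u_{j+1}-v_0\|\mathbf 1_{j<\kappa}\big]\le C\delta.$$

The curve $v_t$ solves $\dot v=-(I-vv^\top)H(y_j)v$, whose right side is Lipschitz on the unit sphere. For $j<k<j+L$, dividing (10) by $r$ gives

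$$u_{k+1}=u_k-\eta\tau\,\Pi_kH(x_k)u_k-(\eta/r)\,\Pi_k\zeta_k+O(\eta\delta^2).$$

This is a perturbed Euler scheme for the same equation, over a bounded time interval. It has three perturbations:

- The stopped sum of the noise terms has maximal $L^2$ norm $O(\sqrt\eta/r)$, by Doob's inequality.
- Replacing $H(x_k)$ by $H(y_j)$ costs $O(\delta)$ in expectation over the period, by (18).
- The remainders and the Euler error sum to $O(\delta^2+\eta)$.

The discrete Gronwall inequality yields

$$\mathbb E\big[\|u_k-v_{\eta\tau(k-j-1)}\|\mathbf 1_{k<\kappa}\big]\le C\delta,\qquad j<k<j+L. \tag{19}$$

*Step 2: one period.* On $\{j<\kappa\}$, define

$$\mu_j=-\frac{r^2}2\int_0^hP(y_j)\nabla^3f(y_j)[v_t,v_t]\,dt-r^2h\,b(y_j),$$

and set $\mu_j=0$ otherwise. Then $\mathbb E_j\mu_j=0$ and $\|\mu_j\|\le Cr^2$. Sum (11) over the period and apply (18) and (19). On $\{j+L\le\kappa\}$,

$$y_{j+L}-y_j=r^2h\,b(y_j)+\mu_j-\eta\sum_{k=j}^{j+L-1}\partial\Phi(x_k)\chi_k+e_j,$$

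where $\mathbb E[\|e_j\|\mathbf 1_{j+L\le\kappa}]\le Cr^2\delta$.

*Step 3: all periods.* There are $O(r^{-2})$ periods, each of duration $r^2(h+O(\eta))$ in the time of the flow. The martingale formed by the $\mu_j$ has maximal $L^2$ norm $O(r)$. The stopped martingale formed by the $\chi_k$ has maximal $L^2$ norm $O(\eta\sqrt K)=O(\sqrt\eta/r)$. The errors $e_j$ sum to $O(\delta)$ in expectation. Within a period, $y_k$ moves by $O(r^2)$ plus an increment of the second martingale. A second application of Gronwall's inequality gives

$$\mathbb E\max_{k\le K\wedge\kappa}\|y_k-X(\eta\tau r^2k)\|\le C\delta.$$

By (12), the event $\max_{k\le K\wedge\kappa}\|x_k-y_k\|\ge\varepsilon/2$ has probability at most $C\delta^2/\varepsilon^2$. This event contains $\{\kappa\le K\}$. Markov's inequality now gives the stated bound.

*Step 4: isotropic noise.* In this case $\zeta/\|\zeta\|$ is uniform on the sphere. Let

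$$\varphi_t(H)=-\frac1{2t}\,\mathbb E\log\big(g^\top e^{-2tH}g\big).$$

This function is invariant under orthogonal conjugation. At $H=\operatorname{diag}(\beta_i)$, invariance under coordinate sign changes shows that both $\nabla_H\varphi_t$ and $\mathbb E\,v_tv_t^\top$ are diagonal. Their $i$-th diagonal entries both equal

$$\mathbb E\,\frac{g_i^2e^{-2t\beta_i}}{\sum_lg_l^2e^{-2t\beta_l}}>0.$$

The chain rule gives $\nabla_x\varphi_t(H(x))=\mathbb E\,\nabla^3f(x)[v_t,v_t]$. Averaging over $t\in[0,h]$ proves $b=-\frac12P\nabla R_h$ and the monotonicity in each eigenvalue. Finally, $\varphi_t(H)$ extends smoothly to $t=0$ with value $\operatorname{tr}H/n$, which gives the limit as $h\to0$. ∎

*Proof of Corollary 1.* Here $(\eta+r^4)^2\le4\eta^2=o(\eta r^2)$, so both lower bounds follow from Theorem 1. A monotone schedule has $U\le r^2\le\sqrt\eta$. Since $b(x_0)\ne0$, for small $\varepsilon$ there is a $t_*$ with $\|X(t_*)-x_0\|\ge3\varepsilon$. Theorem 2 then gives the upper bound, because $\delta\to0$. ∎

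### A.4 Proof of Theorem 3

With probability at least $1-(MT)^2/(2J)$, no coordinate is sampled twice. We work on this event, where the vectors $\mathbf e_{m,t}$ drawn by worker $m$ at step $t$ are orthonormal. The rest of the argument is deterministic.

*Step 1: a symmetric map dilates a regular simplex.* Suppose the workers form a nondegenerate regular simplex. Reflection through its affine hull fixes all inputs of the map, so all outputs lie in that hull. Every permutation of the vertices is induced by an isometry. The output of worker $m$ is therefore fixed by all permutations that fix $m$, so it has the form $x_A+c_m(x_m-x_A)$. Exchanging two workers shows that $c_m$ does not depend on $m$.

*Step 2: scalar recursions.* Put $\bar{\mathbf e}_t=\frac1M\sum_m\mathbf e_{m,t}$. We claim that the workers always share $p$, and that each of $y_m$ and $z_m$ has the form

$$\sum_t\big(a_t\bar{\mathbf e}_t+a_t'(\mathbf e_{m,t}-\bar{\mathbf e}_t)\big)$$

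with coefficients independent of $m$.

The vectors in this sum are mutually orthogonal, with squared norms $1/M$ and $1-1/M$. Hence $\|y_m\|$ is the same for all workers, and a local step preserves the claim. After a local step, the pairwise distances are equal and positive. By Step 1, synchronization also preserves the claim.

Define $Y=\|y_A\|^2$, $N=\|y_m-y_A\|^2$ and $S=\|z_m-z_A\|^2$. Then $\|y_m\|^2=Y+N$, and the squared width is $N+S$. Synchronization fixes $p$ and $Y$, and multiplies $N$ and $S$ by a common factor. With $q_t=(1-\eta_te^{-p})^2$ and $\varsigma_t=(1-1/M)\eta_t^2\sigma^2$, a local step gives

$$Y\leftarrow q_tY+(1-\theta)\eta_t^2\sigma^2/M,\qquad N\leftarrow q_tN+(1-\theta)\varsigma_t,\qquad S\leftarrow S+\theta\varsigma_t.$$

It also increases $p$ by

$$\tfrac12\eta_te^{-p}(Y+N)=\frac{(1-q_t)(Y+N)}{4-2\eta_te^{-p}}.$$

In particular $p\ge0$. Writing $Y_t,N_t$ for the values before step $t$, the final $p$ satisfies

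$$4p\ge\sum_t(1-q_t)(Y_t+N_t)\ge(4-2\eta)\,p. \tag{20}$$

Let $\rho_*=(1-\theta)/\theta$. The inequality $N\le\rho_*S$ is preserved by every operation. If $S>0$, a local step maps the ratio $\rho=N/S$ to a number at least $\min\{q_t\rho,\rho_*\}=q_t\rho$. If $N=S=0$, a local step produces the ratio $\rho_*$.

*Step 3: proof of (a).* Telescoping the recursion for $Y$ gives

$$\sum_t(1-q_t)Y_t\le\frac{(1-\theta)\sigma^2}M\sum_t\eta_t^2.$$

Let $N^{(k)},S^{(k)}$ be the values at the start of round $k$, and let $\tilde N^{(k)}$ be the value of $N$ after its local steps. Telescoping within each round gives

$$\sum_t(1-q_t)N_t=(1-\theta)\sum_t\varsigma_t+\sum_k\big(N^{(k)}-\tilde N^{(k)}\big).$$

The two noise contributions add up to $(1-\theta)\sigma^2\sum_t\eta_t^2$. It remains to bound the last sum. Rounds with $w_k=0$ contribute nonpositive terms.

Let $\rho_k$ be the ratio just before the synchronization that starts round $k$, and put $\ell_k=\log(1+\rho_k)$. If $w_k>0$, that synchronization preserves the ratio. Since $S$ increases during local steps,

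$$\ell_{k+1}-\ell_k\le\log\frac{S^{(k)}+\tilde N^{(k)}}{S^{(k)}+N^{(k)}}\le\frac{\tilde N^{(k)}-N^{(k)}}{w_k^2}.$$

The last sum is therefore at most $\sum_{k:w_k>0}w_k^2(\ell_k-\ell_{k+1})$.

For $s>0$, let $\mathcal I(s)$ be the set of maximal intervals of rounds on which $w_k^2>s$. For such an interval $I=[i,j]$, put $h_I=\sum_{k\in I}h_k$. Step 2 gives $\rho_{j+1}\ge e^{-h_I}\rho_i$ and $\rho_i\le\rho_*$, so

$$\sum_{k\in I}(\ell_k-\ell_{k+1})\le\log\frac{1+\rho_i}{1+e^{-h_I}\rho_i}\le\log\frac{1+\rho_*}{1+e^{-h_I}\rho_*}=G(h_I).$$

Counting upcrossings of the level $s$ gives $\int_0^\infty|\mathcal I(s)|\,ds=U$. Similarly, $\int_0^\infty\sum_{I\in\mathcal I(s)}h_I\,ds=B$. The function $G$ is increasing and concave, because

$$G'(t)=\frac{\rho_*e^{-t}}{1+\rho_*e^{-t}}.$$

The layer-cake formula and Jensen's inequality now give

$$\sum_{k:w_k>0}w_k^2(\ell_k-\ell_{k+1})\le\int_0^\infty\sum_{I\in\mathcal I(s)}G(h_I)\,ds\le U\,G(B/U).$$

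Together with (20) and $G\le\log(1/\theta)$, this proves (a).

*Step 4: proof of (b).* Number the rounds of one period $i=0,\dots,L-1$. Round $0$ starts at width $0$, and the others start at width $r$. Let $g_i$ be the sum of $-\log q_t$ over round $i$, and put $t_i=g_0+\dots+g_{i-1}$. With $p$ denoting the final value,

$$2\eta\tau e^{-p}\le g_i\le\bar h.$$

By Step 2, round $i\ge1$ starts with ratio at least $\rho_*e^{-t_i}$, and hence with $N\ge r^2G'(t_i)$. Its contribution to $\sum_t(1-q_t)N_t$ is at least

$$r^2G'(t_i)(1-e^{-g_i})\ge r^2(1-\bar h/2)\,g_iG'(t_i)\ge r^2(1-\bar h/2)\big(G(t_{i+1})-G(t_i)\big).$$

Sum over $i=1,\dots,L-1$, and use $t_L\ge2\eta\tau Le^{-p}$ and $G(t_1)\le t_1\le\bar h$. Each period contributes at least

$$r^2(1-\bar h/2)\big[G(2\eta\tau Le^{-p})-\bar h\big].$$

There are $U/r^2$ periods, so (20) proves (b). ∎
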